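# A short proof that two sets of random strings are polynomially deep

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser showed that the Levin random strings form a monotone-Lin-deep set and that the Kolmogorov random strings form a bm-Poly-deep set. We give short proofs of both theorems. Like the original proofs, they assume that the cap on decompression grows fast enough and, for Levin randomness, that the universal machine has constant-factor slowdown.

For Kolmogorov randomness, one union bound shows that a polynomial time decompressor recovers only $j^{O(1)}$ bits of the characteristic sequence from $j$ bits of input. The earlier bound was $2^{j+1}$. Neither time-bounded Kolmogorov complexity nor the halting probability is needed. An appendix shows that the winning decompressor can also be given a computable time bound.

## 1 Introduction

Bennett's logical depth [6] separates useful information from mere unpredictability: a sequence is deep when extra computing time always buys a better compression of it. Several feasible versions of this idea have been studied [3, 9]. Moser [10] based one on the monotone compressors of Buhrman and Longpré [8], and proved that two natural languages are deep. These are the set $R_{\mathrm{Kt}}$ of Levin random strings [10, Theorem 5.1] and the set $R_{K,\epsilon}$ of Kolmogorov random strings [10, Theorem 6.1]. Numbering and comparisons refer to the arXiv version of [10]. We know of no proofs by other authors.

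The theorem on $R_{K,\epsilon}$ is the harder one. Moser constructs a tuple of about $4/(1-\epsilon)$ strings with low Kolmogorov complexity and high time-bounded complexity. He re-encodes the tuple by ranks among the nonrandom strings, and estimates the length and running time of the new description. This limits a polynomial time decompressor to $2^{j+1}$ bits of output on $j$ bits of input. Beating that bound takes a very economical code, for which he uses the halting probability $\Omega$.

The proof given here also rests on the density of the random strings, but uses it directly. Any $2^j$ dense sets can be hit by $j+1$ strings. If the sets are computable, these strings have logarithmic complexity and so are not random. This lowers the bound from $2^{j+1}$ to $j^{O(1)}$. After that, it is enough for the competing code to list how many nonrandom strings there are of each length. The argument is the same for plain and prefix-free complexity, and for every real $0<\epsilon<1$, computable or not.

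For $R_{\mathrm{Kt}}$ we keep Moser's idea, a form of Berry's paradox. The one change is to read the length of the random string off the decompressor's output instead of its input. This reduces the argument to one inequality. It also avoids supposing that the decompressor prints its first bits early, which the definition does not guarantee. Both theorems need the hypotheses mentioned in the abstract, which are made precise in Sections 2 and 3.

The tools are classical. The union bound is of the kind used by Adleman [1], and decoding an enumerable set from its cardinality is due to Barzdin [5]. Allender et al. [2] use the random strings as a dense set that avoids all easily generated strings. Bienvenu and Porter [7] prove that related objects, such as sequences of sets of complex strings, are deep in Bennett's sense.

The definition of bm-Poly-depth can be read in two ways. Section 5 treats the reading used in Moser's proof. The appendix treats the stricter reading, which that proof does not cover.

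## 2 Preliminaries

Logarithms are in base 2, $\lambda$ is the empty string, and $S[1..i]$ is the prefix of length $i$ of $S$. A language is identified with its characteristic sequence, with strings ordered by length and then lexicographically.

The *level* of a string $w$ with $|w|\ge4$ is the integer $n$ such that $2^{n+1}\le |w|<2^{n+2}$. Read as the start of a characteristic sequence, $w$ has a bit for every string of length $n$. Let $T(w)\subseteq\{0,1\}^n$ be the set of those whose bit is 1. So if $w$ is a prefix of a language $R$, then $T(w)=R\cap\{0,1\}^n$. If $|w|<4$, the level is 0 and $T(w)=\emptyset$.

Fix a universal Turing machine $U$, plain or prefix-free, and put
$$K(x)=\min\{|q|:U(q)=x\},\qquad \mathrm{Kt}(x)=\min\{|q|+\log t: U(q)=x\text{ within }t\text{ steps}\}.$$
For each machine $M$ we have $K(M(q))\le 2|q|+O(1)$. In Section 4 only, we also assume that whenever $M$ halts on $q$ within $t$ steps,
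$$\mathrm{Kt}(M(q))\le 2|q|+\log(t+|q|)+O(1), \tag{1}$$
with a constant depending on $M$. This is the invariance of $\mathrm{Kt}$ that [10] adopts after Definition 5.1 and uses in Lemma 5.1. It holds when $U$ simulates with constant-factor slowdown. Neither that proof nor ours covers a logarithmic slowdown.

## 3 Monotone polynomial depth

We recall the definitions of [10]. A *time bound* is a nondecreasing time-constructible function. Lin and Poly are the families of linear and polynomial time bounds. Output length is capped by a fixed nondecreasing function $\mathrm{MD}$, where $\mathrm{MD}(j)$ is computable in time $O(\mathrm{MD}(j))$.

**Definition 3.1** *Let $\Delta$ be Lin or Poly. A $\Delta$-compression $(C,D,p)$ of a sequence $S$ consists of machines $C,D$ and a sequence $p$ such that, for some $t\in\Delta$:*

1. *For each $j$, $D(p[1..j])$ prints $S[1..i_{D,j}]$ within $t(i_{D,j}+j)$ steps. The lengths $i_{D,j}$ are nondecreasing in $j$, and $i_{D,j}\le\mathrm{MD}(j)$.*
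2. *For each $i$, $C(S[1..i])$ prints within $t(i)$ steps a list that contains some $p[1..j]$ with $i_{D,j}\ge i$.*

*A Rec-compression is a pair $(D,p)$ satisfying condition 1 with no limit on running time. We call it clocked if it satisfies condition 1 for some time bound $t$.*

Moser's proof uses an unclocked Rec-compression, while the letter of his definition asks for a clocked one. These are the two readings mentioned in the introduction.

**Definition 3.2** *$S$ is a.e. $(\Delta,\Delta')$-deep if, given $a>0$ and a $\Delta$-compression of $S$ with decompressor $D$, some $\Delta'$-compression of $S$ has a decompressor $D'$ with*
$$i_{D',j}-i_{D,j}\ge a\log i_{D',j}\quad\text{for almost every }j. \tag{2}$$
*The case (Lin, Poly) is called monotone-Lin-depth, and the case (Poly, Rec) is called bm-Poly-depth.*

Condition 2 forces $i_{D,j}\to\infty$. Hence (2) holds for every $a$ as soon as $i_{D,j}=o(i_{D',j})$.

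Some growth of MD is necessary: if $\mathrm{MD}(j)=j$, nothing beats the identity compression. The proofs in [10] need $\mathrm{MD}(j)\ge2^{8^j+2}$ for $R_{\mathrm{Kt}}$ and $\mathrm{MD}(j)\ge 2^{j/\epsilon}$ for $R_{K,\epsilon}$. Our hypotheses are weaker, and hold for the choice $\mathrm{MD}(j)=2^{2^{2^j}}$ suggested there.

## 4 The Levin random strings form a deep set

Let $R_{\mathrm{Kt}}=\{x:\mathrm{Kt}(x)\ge|x|+\log|x|\}$. This set has a string of each length $n\ge1$, because some string of length $n$ has no program shorter than $n$, and printing it takes at least $n$ steps.

**Theorem 4.1** *Assume (1), and that $\mathrm{MD}(j)\ge 2^{8^j}$ for almost every $j$. Then $R_{\mathrm{Kt}}$ is a.e. monotone-Lin-deep.*

*Proof.* Let $(C,D,p)$ be a Lin-compression of $R_{\mathrm{Kt}}$, let $j$ be large, and let $n$ be the level of $w=D(p[1..j])$. Given $p[1..j]$, a fixed machine finds the first $x\in T(w)$ in $O(2^n+j)$ steps, by running $D$ and scanning $w$ with a binary counter. Since $x\in R_{\mathrm{Kt}}$, (1) gives
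$$n+\log n\le \mathrm{Kt}(x)\le 2j+\log(2^n+j)+O(1).$$
So either $2^n<j$ or $\log n\le 2j+O(1)$. In both cases
$$i_{D,j}<2^{n+2}\le 2^{O(4^j)}=o(\mathrm{MD}(j)).$$

On the other hand, membership of a string of length $n$ in $R_{\mathrm{Kt}}$ is decidable in time $2^{O(n)}$: run every program shorter than $n+\log n$ for $n2^n$ steps. Thus $R_{\mathrm{Kt}}[1..i]$ is computable in time polynomial in $i$. Put $p'=0^\infty$ and $D'(0^j)=R_{\mathrm{Kt}}[1..\mathrm{MD}(j)]$. On inputs of length $i$, let $C'$ print $0^{i+c}$, where $c$ is a constant such that $\mathrm{MD}(i+c)\ge i$ for all $i$. This is a Poly-compression with $i_{D',j}=\mathrm{MD}(j)$, so (2) holds. □

## 5 The Kolmogorov random strings form a deep set

Fix a real $0<\epsilon<1$, and write $R=R_{K,\epsilon}=\{x:K(x)\ge\epsilon|x|\}$. Fewer than $2^{\epsilon n+1}$ programs are shorter than $\epsilon n$, so $R$ contains at least half of $\{0,1\}^n$ for all large $n$.

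**Theorem 5.1** *Assume that $\mathrm{MD}$ eventually exceeds every polynomial. Then $R_{K,\epsilon}$ is a.e. bm-Poly-deep.*

*Proof.* We first bound what a decompressor can do within a time bound.

**Lemma 5.1** *Every clocked Rec-compression of $R$, and so every Poly-compression of $R$, satisfies $i_{D,j}\le j^{O(1)}$ for $j\ge2$.*

Let $(D,p)$ have time bound $t$. Call a string $q$ an *$n$-candidate* if $D(q)$ halts within $t(2^{n+2}+|q|)$ steps, its output has level $n$, and $T(D(q))$ contains at least half of $\{0,1\}^n$. This property of $q$ and $n$ is decidable.

Choose $x_0,\dots,x_j\in\{0,1\}^n$ uniformly and independently. For a given $n$-candidate $q$, they all miss $T(D(q))$ with probability at most $2^{-j-1}$. There are at most $2^j$ candidates of length $j$, so some list $x_0,\dots,x_j$ meets $T(D(q))$ for all of them. Take the first such list. Exhaustive search computes $x_k$ from $n$, $j$ and $k$, so
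$$K(x_k)=O(\log n+\log j)\qquad(0\le k\le j).$$

Now let $n$ be the level of $D(p[1..j])$. Unless $n$ is below a fixed constant, $p[1..j]$ is an $n$-candidate, and so some $x_k$ lies in $R$. Then $\epsilon n\le O(\log n+\log j)$. Hence $n=O(\log j)$ and $i_{D,j}<2^{n+2}\le j^{O(1)}$, which proves the lemma. □

It remains to give a Rec-compression with superpolynomial output. Let $z_n$ be the number of strings of length $n$ outside $R$. Let $p'$ consist of blocks $n=0,1,2,\dots$, where block $n$ holds $\lceil\epsilon n\rceil$ and $z_n$, each written with $n+1$ bits.

For each complete block $n$ of its input, $D'$ runs all programs shorter than $\lceil\epsilon n\rceil$ in parallel until $z_n$ distinct outputs of length $n$ have appeared. These are exactly the strings of length $n$ outside $R$. It then prints the prefix of $R$ so determined, cut to at most $\mathrm{MD}(j)$ bits. The first $b$ blocks occupy $b(b+1)$ bits, so for large $j$
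$$i_{D',j}\ge\min\{\mathrm{MD}(j),\,2^{\sqrt j-O(1)}\}.$$
By Lemma 5.1, every Poly-compression has $i_{D,j}=o(i_{D',j})$, so (2) holds. □

## A Appendix

By Lemma 5.1, neither the decompressor $D'$ of Section 5 nor the one built from $\Omega$ in [10] is clocked. The theorem nevertheless holds under the stricter reading, with $D'$ now depending on $D$. Sections 4 and 5 do not use this appendix.

**Theorem A.1** *Assume that $\mathrm{MD}$ eventually exceeds every polynomial. For every Poly-compression $(C,D,p)$ of $R=R_{K,\epsilon}$ there is a clocked Rec-compression $(D',p')$ of $R$ that satisfies (2) for every $a>0$.*

*Proof.* We use a form of arithmetic coding. It is a variant of [4, Theorem 1.3] (see also [11]), and we prove it directly.

**Lemma A.1** *Let $m$ be a computable function from strings to nonnegative rationals whose sum is a computable real. Every sequence $S$ has a clocked Rec-compression $(D',p')$ such that $i_{D',j}\ge\min\{|w|,\mathrm{MD}(j)\}$ for each prefix $w$ of $S$ with $m(w)\ge2^{-j}$.*

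Compare strings of equal length as binary numbers, and for a string or sequence $u$ put
$$F(u)=\sum_{|w|\le|u|}m(w)\,\operatorname{sgn}\bigl(u[1..|w|]-w\bigr).$$
On strings $u$ of a fixed length, every term is nondecreasing in $u$. So if $|u|=|v|$ and $w$ is a prefix of exactly one of $u$ and $v$, then
$$|F(u)-F(v)|\ge m(w). \tag{3}$$

Let $p'$ be the binary expansion of the fractional part of $8F(S)$, and build the integer $\lfloor 8F(S)\rfloor$ into $D'$. On an input $q$ of length $j$, $D'$ does the following.

1. It computes $r=(\lfloor 8F(S)\rfloor+0.q)/8$, and an $L$ with $\sum_{|w|>L}m(w)\le2^{-j-3}$.
2. It looks for $u\in\{0,1\}^L$ with $|F(u)-r|\le2^{-j-2}$.
3. It prints the longest prefix $w$ of $u$ with $m(w)\ge2^{-j}$, cut to at most $\mathrm{MD}(j)$ bits. If $u$ or $w$ does not exist, it prints $\lambda$.

For $q=p'[1..j]$ we have $|r-F(S)|\le2^{-j-3}$, so $S[1..L]$ passes the test in step 2. Any $u$ that passes has $|F(u)-F(S[1..L])|<2^{-j}$. By (3) and the choice of $L$, $u$ and $S$ have the same prefixes $w$ with $m(w)\ge2^{-j}$. The output is therefore a prefix of $S$ of the required length, and this length is nondecreasing in $j$. Finally, $D'$ halts on every input. Its running time is thus at most a computable function of $j$, and so at most some time bound. This proves the lemma. □

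We now repeat the hitting argument with weights, and then raise the weight of the small set that survives, as in [7, Theorem 9].

For $n\ge1$, give each $n$-candidate $q$ with $|q|<2^{n+4}$ the weight $2^{-|q|}$. The total is at most $2^{n+4}$. A random list of $n^3$ strings of length $n$ misses a given $T(D(q))$ with probability at most $2^{-n^3}$. So for some list, the candidates whose sets are missed have total weight at most $2^{n+4-n^3}$. Take the first such list, and let $B_n$ be the set of these missed candidates. The list and $B_n$ are computable from $n$. In particular, the entries of the list have complexity $O(\log n)$, so the list is disjoint from $R$ for large $n$.

Define $m$ by starting from $m(w)=4^{-|w|}$ and then, for every $n\ge1$, $q\in B_n$ and $z\in\{0,1\}^{n^2}$, adding $2^{-|q|}$ to $m(D(q)z)$. Only stages $n\le|w|$ affect $m(w)$, and stage $n$ adds at most $2^{n^2+n+4-n^3}$ in all. So $m$ and its sum are computable. Let $(D',p')$ be given by Lemma A.1 for $S=R$.

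Let $j$ be large, let $i=i_{D,j}$, and let $n$ be the level of $R[1..i]$, which is then also large. Put $w=R[1..i+n^2]$, so that $|w|\le2^{n+3}\le4i$. There are two cases.

- If $j\ge2^{n+4}$, then $m(w)\ge4^{-|w|}\ge2^{-j}$.
- If $j<2^{n+4}$, then $p[1..j]\in B_n$, because the list misses $R$. Again $m(w)\ge2^{-j}$.

Lemma 5.1 gives $|w|\le\mathrm{MD}(j)$, so $i_{D',j}\ge|w|$. Since $y-a\log y$ is increasing for large $y$,
$$i_{D',j}-a\log i_{D',j}\ \ge\ |w|-a\log|w|\ \ge\ i+n^2-a(n+3)\ \ge\ i_{D,j}$$
for almost every $j$. This is (2). □
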